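# Implicitly Coordinated Caches in Small Cell Networks Can Be Bistable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider qLRU caches in overlapping cells, under the *blind* and *lazy* update rules of Leonardi and Neglia, and ask how long such a network remembers its initial state. We analyse the exact system for fixed $q$ and large cache size $C$. Requests are independent, follow a Zipf law with exponent below 1, and address a catalogue of size proportional to $C$.

Take a ring road or a square torus of even side, with a suitable cell range, and slightly more storage than is needed to avoid all misses. The long-run hit ratio is then 1. Yet, if a single cache is emptied, a constant fraction of the requests miss for a time exponential in $C$. On a family of topologies that includes the two-by-two torus, lazy caches are bistable: a nearly miss-free phase also lasts for an exponential time, even under a light stream of one-time requests. With uniform popularity and suitable topologies of high coverage, bistability occurs for any prescribed excess of storage, and the two miss ratios can differ by almost $1/e$.

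In contrast, the fully symmetric trefoil, with any fixed excess of storage and no one-time requests, becomes miss-free from a cold start in polynomial expected time. We also show that the characteristic time equations of four lazy caches can have three or more solutions.

## I. Introduction

In a dense cellular network most users are within range of several base stations (BSs). If every BS has a cache, nearby caches should avoid storing the same contents, and finding the best placement is NP-hard [2]. Leonardi and Neglia [1] showed that much of this coordination can be obtained implicitly. It is enough to run qLRU at each BS and to choose carefully which cache a request is allowed to update.

Their analysis describes a network by one steady state, found by solving for one characteristic time per cache. For an isolated LRU cache of size $C$ this is harmless, since the initial state is forgotten as soon as $C$ distinct contents have been requested. Overlapping cells, however, introduce a feedback. A miss is sent to a random covering BS, and the copy it creates may turn out to be redundant. That copy keeps its slot until it has crossed the whole list. Meanwhile useful copies are pushed out, which causes further misses.

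In this paper we ask whether this loop can sustain itself, so that the same network under the same stationary traffic has two different hit ratios. We prove that it can, already with four identical cells.

### A. Related work

Giovanidis and Avranas [3] introduced the rules *one* and *all*, under which each cache evolves as if it were isolated. The rules *blind* and *lazy*, the trefoil and the torus come from [1]. That paper combines the characteristic time approximation [5], [6] with a Markov approximation for the copies of each content. Within this model it proves that, as $q\to0$, lazy caches are optimal on the trefoil, and locally optimal in general if the admission probabilities are suitably tuned. Neglia, Leonardi, Ricardo and Spyropoulos [4] obtain global optimality under the same two approximations, again with tuned admission probabilities.

These results concern stationary distributions. They do not address whether the characteristic times are unique, or how fast a steady state is reached. Rigorous justifications of the characteristic time, such as [5], [7], [8], deal with a single cache.

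Rosensweig, Menasché and Kurose [9] found networks of caches, with misses forwarded along paths, whose steady state depends on the initial contents because the Markov chain is not ergodic. Our obstacle is of a different kind. Without one-time requests, the miss-free states are reachable from every state, but reaching them takes exponentially long. Cache hysteresis has recently been studied in language model servers [13], [14], where it is driven by a growing backlog of sessions. Here there is no queue, and the requests do not depend on the state of the caches.

The closest mechanism we know of is the bistability of loss networks with alternative routing, discovered by Gibbens, Hunt and Kelly [10] (see also [11], [12]). There a rerouted call wastes capacity and causes more rerouting. Redundant copies play a similar role here. To our knowledge, bistability has not been shown before for caches with overlapping coverage.

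### B. Paper Contribution

We fix $q$, let $C$ grow, and take a Zipf catalogue with exponent in $[0,1)$ and size proportional to $C$. We make four contributions.

First, we prove that coordination can be lost for an exponential time (Proposition IV.1). This holds for both rules, on a class of topologies containing ring roads and even tori with suitable cell ranges, when storage is close to the minimum that allows no misses. Emptying one cache is enough.

Second, on a subclass containing the two-by-two torus, we prove that preloaded lazy caches keep their coordination for an exponential time under light one-time traffic (Proposition IV.2). These networks are therefore bistable.

Third, we show that the effect need not be small, or confined to a narrow range of cache sizes (Proposition IV.4). With uniform popularity and any prescribed storage factor $\rho>1$, there are topologies where one phase is nearly miss-free and the other misses almost a fraction $e^{-\rho}$ of the requests, or more.

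Fourth, we revisit two objects of [1]. Without one-time traffic, a trefoil with $\rho>1$ coordinates from a cold start in polynomial expected time (Proposition V.1). The approximate model can have three solutions on four cells (Proposition V.2). This last statement is the only one that involves an approximation.

## II. Network Operation

There are $B$ BSs, each with an ordered list of at most $C$ contents. The *class* of a user is the nonempty set $I$ of BSs that cover it. A fraction $m_I$ of the requests comes from class $I$, and we call $I$ a class only if $m_I>0$.

Each request carries a *target*, uniform in its class, and an independent coin that succeeds with probability $q\in(0,1]$. The caches operate as in [1].

- If no BS of the class stores the content, the request is a miss. If the coin succeeds, the content is inserted at the front of the target's list. When that list is full, its last content is evicted.
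- Otherwise the request is a hit, and is served by a uniformly chosen BS of the class that stores the content. Under *blind*, this BS moves the content to the front. Under *lazy*, it does so only if no other BS of the class stores the content.

A copy is *touched* when it is inserted or moved to the front, and its *age* is the time since it was last touched. Copies present initially count as touched at time 0.

A request has *type* $(I,b)$ if its class is $I$, its target is $b$, and its coin succeeds. Every type has probability at least
$$p=\min_I\, q\,m_I/|I|>0 .$$
Two facts hold under both rules.

**(F1)** A request of type $(I,b)$ touches the content at $b$ whenever no BS in $I\setminus\{b\}$ stores it.

**(F2)** Each list is ordered by last touch. A touched copy is evicted when $C$ distinct other contents have been touched at that cache since its last touch. A copy that is not touched survives fewer than $C$ insertions.

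## III. Model

### A. Requests

The catalogue has $F$ contents. Content $f$ is requested according to a Poisson process of rate
$$\lambda_f=(F/f)^s,\qquad 0\le s<1 .$$
This is a Zipf law, with time scaled so that the smallest rate is 1. We also allow a Poisson stream of *one-timers*, i.e. contents requested only once, with total rate $\eta C$, where $\eta\ge0$. All these processes are independent. For $\eta=0$ this is the traffic model of [1].

Let $x_f(t)$ be the set of BSs storing $f$ at time $t$. A set of BSs is a *cover* if it meets every class, and $f$ is *covered* if $x_f$ is a cover. The miss ratio of the catalogue at time $t$ is
$$M(t)=\frac{1}{\sum_f\lambda_f}\sum_f\lambda_f\sum_{I:\,I\cap x_f(t)=\emptyset}m_I .$$
Since $\lambda_f\ge 1$ and $\sum_{f\le n}\lambda_f\le F^sn^{1-s}/(1-s)$, a state with exactly $n$ uncovered contents satisfies
$$(1-s)\,p\,\frac nF\ \le\ M\ \le\ \frac1{1-s}\Big(\frac nF\Big)^{1-s}. \tag{1}$$

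Let $K$ be the smallest size of a cover. Covering the whole catalogue takes at least $KF$ slots. We set
$$F=\Big\lfloor \frac{BC}{\rho K}\Big\rfloor ,$$
and call $\rho\ge1$ the *storage factor*.

The topology and the parameters $q,s,\rho,\eta$ are fixed as $C$ grows. A property holds *for an exponential time* if there is $c>0$ such that, for all large $C$, with probability at least $1-e^{-cC}$ it holds at every $t\in[0,e^{cC}]$.

### B. Topologies

Let $d,K\ge2$ and $B=dK$. Label the BSs by the integers modulo $B$, and call the $d$ residue classes modulo $d$ the *groups* $G_1,\dots,G_d$. A topology is *$(d,K)$-cyclic* if, for some such labelling:

**(T1)** every class meets every group;

**(T2)** every set of $d$ consecutive labels is a class.

Each group is a cover, and there are $K$ disjoint classes. So $K$ is indeed the smallest size of a cover, and $F=\lfloor dC/\rho\rfloor$.

A *transversal* consists of one BS from each group. A cyclic topology is *complete* if every transversal is a class. It is *uniform* if the classes are exactly the transversals, all with the same weight.

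Two familiar examples have uniformly distributed users.

*Ring road.* Place $dK$ BSs at unit spacing on a closed road, each covering a stretch of the same length in $[d,d+1)$. Every user sees $d$ or $d+1$ consecutive BSs, and the topology is $(d,K)$-cyclic.

*Torus.* Place the BSs on an $n\times n$ toroidal grid with unit spacing and $n$ even, and take circular cells of radius in $[1,\sqrt5/2)$. Every point is within distance 1 of both colours of the checkerboard. Points near the midpoint of a grid edge are covered only by its two ends. Labelling the BSs along a Hamiltonian cycle shows that the topology is $(2,n^2/2)$-cyclic. The two-by-two torus is complete.

### C. The long-run hit ratio

In a cyclic topology, the *balanced placement* stores each content at all the BSs of one group, assigns at most $\lceil F/d\rceil\le C$ contents to each group, and stores nothing else. It covers every content, so the following lemma applies.

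**Lemma III.1.** *Let $\eta=0$, and suppose that some feasible placement $(x_f^*)$ covers every content. Under either rule and from any initial state, almost surely $M(t)=0$ for all sufficiently large $t$.*

*Proof.* While some class $I$ is disjoint from some $x_f$, issue a request for $f$ of type $(I,b)$ with $b\in I\cap x_f^*$. At most $C$ distinct contents are touched at each cache, so by (F2) no inserted copy is evicted. Hence the procedure stops after at most $BC$ requests. The set of states with $M=0$ is thus reachable from every state. It is closed, and the chain is finite. ∎

## IV. Two Phases

### A. Coordination can be lost for an exponential time

By Lemma III.1, the stationary hit ratio of a cyclic network without one-timers is 1. Our first result shows that this value may be irrelevant in practice.

**Proposition IV.1.** *Fix a cyclic topology, $q\in(0,1]$ and $s\in[0,1)$. There are $\rho_0>1$ and $\delta>0$ such that the following holds for all $\rho\in[1,\rho_0]$ and $\eta\ge0$, under either rule. If at least one cache is empty at time 0, then $M(t)\ge\delta$ for an exponential time.*

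The proof is in Appendix A. A content with fewer than $K$ copies has a constant chance of being repaired wastefully, ending with $K+1$ recently touched copies. Consider a long window of time. If all recently touched copies survive it, the surplus accumulates, and for lack of space many other contents have too few copies. If one of them does not survive, its cache has evicted all the contents that were not requested, and again many contents have too few copies. The shortage is reproduced in both cases.

### B. Coordination can be kept for an exponential time

For $\eta=0$ the balanced placement never changes. For $\eta>0$ it is no longer frozen. One-timers keep evicting useful copies, and contents move from one group to another. The next result shows that light one-time traffic does not start the loop described above.

**Proposition IV.2.** *Fix a complete cyclic topology, $q\in(0,1]$, $s\in[0,1)$, $\rho>1$ and $\delta'>0$. There is $\eta_0>0$ such that, for every $\eta\in[0,\eta_0]$, lazy caches started from the balanced placement have $M(t)\le\delta'$ for an exponential time.*

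The proof is in Appendix B. The main difficulty is that, over such a horizon, migrating contents might fill up one group. We show that a crowded group has a much shorter eviction time, so crowded groups lose contents faster than they receive them.

The constant $\delta$ of Proposition IV.1 does not depend on $\eta$. We therefore obtain bistability, in the following precise sense.

**Corollary IV.3.** *Consider lazy caches on a complete cyclic topology, such as the two-by-two torus of Sec. III-B. Take $\rho_0$ and $\delta$ from Proposition IV.1, and let $\rho\in(1,\rho_0]$ and $0<\delta'<\delta$. For every sufficiently small $\eta>0$, and for an exponential time, $M(t)\ge\delta$ if the caches start empty, and $M(t)\le\delta'$ if they start from the balanced placement.*

### C. The phases can be far apart

The values of $\rho_0-1$ and $\delta$ given by our proof are small. With higher coverage, neither has to be.

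**Proposition IV.4.** *Let $s=0$, and fix $q\in(0,1]$, $\rho>1$, $K\ge2$ and $\varepsilon>0$. For all sufficiently large $d$, the following holds on the uniform $(d,K)$-cyclic topology, for every $\eta\ge0$ and under either rule. If the caches start empty, then*
$$M(t)\ \ge\ (1-1/K)^{K\rho}-\varepsilon$$
*for an exponential time.*

The proof is in Appendix C.

For large $K$ and small $\varepsilon$, the bound approaches $e^{-\rho}$. This is also the limit, as $d$ grows, of the miss ratio $(1-C/F)^d$ of caches filled independently at random. In this phase, then, implicit coordination brings essentially no gain.

Proposition IV.2 applies to the same networks. Taking $\rho$ close to 1, one lazy network can therefore sustain both a catalogue hit ratio above $99\%$ and one below $64\%$. These topologies are specified by their classes, and we do not claim that they can be realised by discs in the plane.

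## V. The Trefoil and the Approximate Model

### A. The trefoil coordinates in polynomial time

A *trefoil* is a topology in which $m_I$ depends only on $|I|$. If the smallest class has size $d$, a set of BSs is a cover exactly when it has at least $K=B-d+1$ elements. A repair can never be wasteful, and the exponential delay disappears.

**Proposition V.1.** *Fix a trefoil, $q\in(0,1]$, $s\in[0,1)$ and $\rho>1$, and let $\eta=0$. Under either rule, starting from empty caches, the expected time until $M(t)=0$ is bounded by a polynomial in $C$.*

The proof is in Appendix D. The degree of the polynomial depends on the fixed parameters.

### B. The characteristic times are not unique

In the model of [1], each content evolves as a separate Markov chain. A copy is added at $b$ at the rate at which admitted misses are sent to $b$. Under *lazy* it is removed at rate $\Delta/(e^{\Delta T_b}-1)$, where $\Delta$ is the rate of the requests that only this copy can serve. For $\Delta=0$ the removal rate is $1/T_b$. The characteristic times $T_b$ are chosen so that the expected occupancy of each cache is $C$. One-timers contribute their insertion rate times $T_b$ to this occupancy.

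**Proposition V.2.** *Consider lazy caches on the uniform $(2,2)$-cyclic topology, with $s=0$, $q\in(0,1]$ and $F=2C/\rho$. If $\rho>1$ is close enough to 1, then for every sufficiently small $\eta>0$ the model has at least three solutions with $T_1=T_2=T_3=T_4$.*

The proof is in Appendix E. The mean number of copies of a content is not monotone in the characteristic time: it rises above 2 and then returns to 2.

As a numerical illustration, for $q=1$ the formulas of Appendix E give three solutions for $1<\rho<1.007$ and small $\eta$. As $\rho\to1$ and $\eta\to0$, the miss ratio at the smallest solution is about $4.7\%$.

## VI. Conclusions

The hit ratio of implicitly coordinated caches can depend on their history for a time exponential in the cache size. In the regimes identified here, the way the caches were filled matters, and restarting one BS can have a lasting cost. A solver for the characteristic times should also be run from more than one initial guess.

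Our results do not contradict the limits $q\to0$ in [1], [4], because we keep $q$ fixed and our constants depend on it. Nor do they contradict the experiments of [1], whose catalogues are much larger than the total storage.

Some questions remain open. We bound the miss ratio in each phase, but do not prove that it converges to a constant. For $\eta>0$, we prove persistence of the coordinated phase only for the lazy rule on complete topologies. We also do not know how wide the bistable range is on large planar lattices.

## Appendix A. Proof of Proposition IV.1

In the appendices, "content" means a content of the catalogue. An event holds *with overwhelming probability* (w.o.p.) if, for large $C$, it fails with probability at most $e^{-c'C}$, where $c'>0$ does not depend on the time at which the event is considered. Appendices A–C use a bounded number of such events per time step. A union bound over $O(e^{cC})$ steps, with $c<c'/2$, then gives the claims.

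Most of these events come from Hoeffding's inequality. Select a set of contents using the history up to time $t$, and attach to each an event about its own requests after $t$. These events are conditionally independent. So, for any fixed $a>0$, the number that occur is w.o.p. within $aC$ of its conditional mean.

*Proof.* Call $f$ *short* if $|x_f|<K$, and let $D(t)$ be the number of short contents. Short contents are uncovered. Set
$$\kappa=\frac{p^{K+1}}{e\,(K+1)!},\qquad L=\Big\lceil\frac{4K}{\kappa}\Big\rceil,\qquad \Lambda=(16Kd)^s,$$
$$\beta=\frac{e^{-\Lambda L}}{32K},\qquad \rho_0=1+\frac{\beta}{2d}.$$

For $\rho\in[1,\rho_0]$ and large $C$ we have $0\le dC-F\le\beta C$. Define the *waste*
$$W(t)=BC-\sum_f\min(|x_f(t)|,K).$$
It counts the empty slots, the slots holding one-timers, and the copies of each content beyond the $K$-th. Since $F-D(t)$ contents have at least $K$ copies,
$$W(t)\le K\big(\beta C+D(t)\big). \tag{2}$$

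We use two estimates at integer times.

*Silence.* Let a set of at least $C/(8K)$ contents be determined at time $n$. At least $C/(16K)$ of them have index above $C/(16K)$, and hence rate at most $\Lambda$. So w.o.p. at least $\beta C$ of them are *silent*, i.e. not requested during $(n,n+L]$.

*Wasteful repair.* Let $f$ be short at time $j$. Say that $f$ *succeeds at $j$* if its next $K+1$ requests arrive by time $j+1$ and have, in order, the types that Lemma A.1 below provides for $x=x_f(j)$. This has probability at least $\kappa$. Between its own requests a content can only lose copies. By (F1), a successful content is therefore touched at $K+1$ distinct caches. If $D(j)\ge\beta C$, then w.o.p. at least $\kappa\beta C/2$ contents succeed at $j$.

We now show by induction that $D(n)\ge\beta C$ at integer times. One cache is empty at time 0, so $W(0)\ge C$, and (2) gives $D(0)\ge C/(8K)$. Silent short contents stay short, so $D\ge\beta C$ on $[0,L]$.

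Assume that $D(j)\ge\beta C$ for $n\le j<n+L$. There are three cases.

*Case 1: $D(n)\ge C/(8K)$.* At least $\beta C$ short contents are silent, so $D(n+L)\ge\beta C$.

*Case 2: $D(n)<C/(8K)$, and some cache $b$ touches a copy and later evicts it, both within $(n,n+L]$.* By (2), $W(n)\le C/4$. So at time $n$ every cache stores at least $3C/4$ contents that have at most $K$ copies. Apply the silence estimate to each of these $B$ sets. The silent contents of cache $b$ lie behind the touched copy, so they are evicted before it. They gain no copy elsewhere. At least $\beta C$ of them are thus short at time $n+L$.

*Case 3: no copy touched during $(n,n+L]$ is subsequently evicted in that interval.* A content that succeeds at $j$ has at least $K+1$ copies from time $j+1$ to time $n+L$. It cannot be short, and so cannot succeed again, at a later integer time of the window. Therefore
$$W(n+L)\ge L\kappa\beta C/2\ge2K\beta C,$$
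and (2) gives $D(n+L)\ge\beta C$.

This completes the induction. It remains to treat non-integer times. At least $\beta C/2$ of the contents that are short at time $n$ have rate at most $\Lambda'=(2d/\beta)^s$. W.o.p. at least $e^{-\Lambda'}\beta C/4$ of these are not requested during $(n,n+1]$, and so remain short. By (1), we may take $\delta=(1-s)p\beta e^{-\Lambda'}/(4d)$. ∎

**Lemma A.1.** *In a $(d,K)$-cyclic topology, let $x$ be a set of fewer than $K$ BSs. There are types $(I_1,b_1),\dots,(I_{K+1},b_{K+1})$ with distinct targets such that each $I_j\setminus\{b_j\}$ is disjoint from $x\cup\{b_1,\dots,b_{j-1}\}$.*

*Proof.* Since $K\ge2$, we may enlarge $x$ to make it nonempty. After rotating the labels we may assume that $0\in x$.

Call $b\in\{0,\dots,B-1\}$ *free* if none of $b+1,\dots,b+d-1$ (modulo $B$) is in $x$. Each element of $x$ excludes $d-1$ labels. The number of free labels is thus at least
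$$dK-(d-1)(K-1)=K+d-1\ge K+1 .$$
Because $0\in x$, a free label satisfies $b+d-1\le B-1$. Take free labels $b_1<\dots<b_{K+1}$, and let $I_j=\{b_j,\dots,b_j+d-1\}$, which is a class by (T2). ∎

## Appendix B. Proof of Proposition IV.2

*Proof.* The case $\eta=0$ is immediate. Let $\eta>0$ and $H=1/\eta$. One-timers are inserted at cache $b$ according to a Poisson process of rate $\omega_bC/H$, with $p\le\omega_b\le1$. Set
$$\Lambda=(4d)^s,\qquad R=2+\frac{48\Lambda}{p^2},\qquad \sigma=\frac{1-1/\rho}{2R^d}.$$
Fix $\gamma\in(0,\sigma]$ so small that, by (1), $M\le\delta'$ whenever at most $2\gamma C$ contents are uncovered. None of these constants depends on $H$. Finally, set
$$r=\frac{\sigma H}{8B},\qquad L=\frac{5H}{p}.$$
We will take $H$ large, and in particular $r\ge1$.

In a complete topology, a content is covered exactly when $x_f$ contains a group. Copies are added one at a time, and only to uncovered contents. Hence $x_f$ never contains two groups.

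**The invariant.** Say that $f$ is *settled in group $i$* at time $t$ if, for some $t'\le t$, we have $x_f=G_i$ throughout $[t',t]$ and each of its copies is touched during $[t',t]$. A settled content stays settled until it loses a copy. While it is settled, every request of type $(I,b)$, with $I$ a transversal and $b\in G_i$, touches it at $b$. So no request of such a type has occurred since that copy was last touched.

Let $n_i$ be the number of contents settled in group $i$, and let $z_i=1-n_i/C$. For a nonempty set $S$ of groups, define
$$y_S=|S|-\frac1C\Big(F-\sum_{i\notin S}n_i\Big)=\sum_{i\in S}z_i-\frac{\#\{\text{unsettled contents}\}}{C}. \tag{3}$$
We show that the following hold at the multiples of $L$:

**(I1)** at most $\gamma C$ contents are unsettled;

**(I2)** $y_S\ge R^{|S|}\sigma$ for every nonempty $S$.

At time 0 all contents are settled, and $z_i\ge(1-1/\rho)/2=R^d\sigma$ for large $C$. So both conditions hold. Assume that they hold at $t_0$, and consider the *block* $[t_0,t_0+L]$. Below, $n_i$, $z_i$ and $y_S$ denote the values at $t_0$. By (I2), $z_i\ge R\sigma$, and therefore
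$$z_i>6\gamma,\qquad z_iH/2>4Br. \tag{4}$$

**Typical requests.** Let $J=[\max(0,t_0-L),\,t_0+L]$. A *gap* of a content is a subinterval of $J$ containing none of its requests of some type. Cutting $J$ into pieces of length $\ell/2$ shows that, for a given content and a given type, a gap of length $\ell$ has probability at most
$$(4L/\ell)\,e^{-p\ell/2}. \tag{5}$$

Call a content *regular* on an interval if it has no gap of length $r$ there. By default the interval is $J$. The ratio $L/r$ does not depend on $H$. So, for large $H$, a content is irregular with probability at most $\gamma/(2d)$. By Hoeffding's inequality and the exponential maximal inequality for Poisson processes, w.o.p.:

- at most $\gamma C$ contents are irregular;
- for every cache $b$ and every subinterval of $J$, of length $\ell$ say, the number of one-timers inserted is within $\gamma C$ of $\omega_bC\ell/H$.

These events depend only on the requests, and we bound their probabilities unconditionally. We assume from now on that they hold.

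**Step 1: eviction times.** We claim that, during the block:

(a) no cache of $G_i$ evicts a copy of age less than $z_iH/2$;

(b) every regular content that is settled at $t_0$ stays settled;

(c) no copy stays untouched in a cache of $G_i$ throughout a subinterval of length $2z_iH/p$.

The copies of a regular settled content have age at most $r$. By (4), (b) therefore holds as long as (a) does.

Suppose that (a) first fails at a cache $b\in G_i$. Just after the eviction, all $C$ items of that cache have age less than $z_iH/2$. Each content among them was settled in group $i$ at $t_0$, or was unsettled at $t_0$, or is irregular. Adding the one-timers gives
$$C\le n_i+2\gamma C+(z_iC/2+\gamma C)=C-z_iC/2+3\gamma C,$$
which contradicts (4). This proves (a) and (b).

During a subinterval of length $2z_iH/p$, a cache of $G_i$ touches at least $n_i-\gamma C$ regular settled contents and at least $2z_iC-\gamma C$ one-timers. The total is at least $C$, so (c) follows from (F2).

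**Step 2: contents settle.** We first prove the following statement.

$(*)$ *Let $t_0\le t\le t_0+2H/p$. Suppose that $x_f(t)\supseteq G_i$, that the copies in $G_i$ have age at most $r$, and that $f$ is regular on $[t,t_0+L]$. Then $f$ is settled in group $i$ at $t_0+L$.*

For each $j\ne i$, choose $h_j\in G_j\setminus x_f(t)$. As long as $x_f\supseteq G_i$, no copy is added. Each $b\in G_i$ is then touched by the requests from the class $\{b\}\cup\{h_j:j\neq i\}$. These copies have age at most $2r$, so by (a) and (4) none of them is lost.

By (T1) and the lazy rule, the copies outside $G_i$ are never touched. By (c) they disappear by time $t+2H/p$. After a further time $r$, which is still within the block, $f$ is settled. This proves $(*)$.

Now let $f$ be any regular content. Cut $[t_0,t_0+(2B+1)r]$ into $2B+1$ rounds of length $r$. By (a) and (4), a copy inserted during these rounds is not evicted during them. So $x_f$ changes at most $2B$ times, and is constant during some round.

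Every type is requested in that round and no insertion occurs. Hence $x_f$ is a cover, and it contains exactly one group $G_i$. As above, each copy in $G_i$ is touched during the round. So $(*)$ applies at the end of the round. All regular contents are thus settled at $t_0+L$, which gives (I1).

**Step 3: no set of groups fills up.** If $S$ contains all the groups, then $y_S=d-F/C$ is constant. Let $S$ be a proper subset, and put $a=R^{|S|}\sigma\le1/(2R)$.

By (3) and (b), $y_S$ decreases by at most $\gamma\le a$ over the block. So (I2) is preserved if $y_S\ge2a$.

Suppose instead that $y_S<2a$. By (3), we have $y_{S\cup\{i\}}=y_S+z_i$ for $i\notin S$. Together with (I1) and (I2), this gives
$$z_j\le3a\quad(j\in S),\qquad z_i\ge(R-2)a\quad(i\notin S).$$
We show that the number of contents settled outside $S$ is no smaller at $t_0+L$ than at $t_0$.

*Losses.* Suppose that a content settled outside $S$ at $t_0$ loses a copy. By (a), it has a gap of length $\ell=(R-2)aH/2\le L$. By (5), any given content has such a gap with probability at most
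$$\pi_-=A\,e^{-12\Lambda aH/p},$$
where $A$ does not depend on $H$. W.o.p., at most $2d\pi_-C$ contents in the whole catalogue have such a gap. This too is an unconditional statement about the requests.

*Gains.* Fix $j\in S$ and $i\notin S$. For each $b\in G_i$, fix a transversal $I_b$ containing $b$. We have $n_j\ge(1-3a)C\ge C/2$, so at least $C/4$ contents settled in group $j$ have rate at most $\Lambda$. Put $T=6aH/p$. For each of these contents, consider the event that:

- it is not requested during $(t_0,t_0+T]$;
- it is requested exactly $K$ times during the next unit of time, once with each type $(I_b,b)$, $b\in G_i$;
- it is regular on $[t_0+T+1,t_0+L]$.

Given the history at $t_0$, these events are independent. Each has probability at least
$$\pi_+=\frac{p^K}{2K!}\,e^{-\Lambda(T+1)}=A'e^{-6\Lambda aH/p},$$
where $A'>0$ does not depend on $H$.

On this event the content loses all its copies by time $t_0+T$, by (c). By (F1) and (a), it then acquires all the copies of $G_i$. By $(*)$ it is settled in group $i$ at $t_0+L$. So w.o.p. there are at least $\pi_+C/8$ gains.

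There are finitely many possible values of $a$. For large $H$ we have $\pi_+/8>2d\pi_-$ for all of them. The gains then exceed the losses, and (I2) is preserved.

The invariant therefore holds for exponentially many blocks. By (I1) and (b), at most $2\gamma C$ contents are uncovered at any time in these blocks. Hence $M(t)\le\delta'$. ∎

## Appendix C. Proof of Proposition IV.4

*Proof.* Let $\theta=1-1/K$ and $\mu=\theta^{K\rho}$. We may assume that $\varepsilon<\mu/2$.

Call a content *spread* if it has at most one copy in each group. A request for a spread content $f$ misses with probability $\theta^{|x_f|}$. Let $\zeta$ be the first time at which more than $\varepsilon F/2$ contents are not spread. For $t<\zeta$ and large $C$, Jensen's inequality gives
$$M(t)\ge\frac1F\sum_f\theta^{|x_f|}-\frac\varepsilon2\ge\theta^{BC/F}-\frac\varepsilon2\ge\mu-\varepsilon .$$
It remains to show that $\zeta$ is exponentially large.

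A content absent from $b\in G_i$ is inserted there at rate
$$\frac{q}{dK}\prod_{j\ne i}\Big(1-\frac{|x_f\cap G_j|}{K}\Big).$$
This is at least $q/(dK)$ times its miss probability. At most $C$ contents are present at $b$. So, for $d\ge8\rho/\mu$ and $t<\zeta$, the total insertion rate at $b$ is at least
$$\frac{q}{dK}\Big(\frac{\mu F}{2}-C\Big)\ge\frac{2C}{T},\qquad\text{where } T=\frac{8K\rho}{q\mu}.$$
Note that $T$ does not depend on $d$.

Call $[kT,(k+1)T)$ *period $k$*. By a time change, the probability that a given period ends by time $\zeta$ and contains fewer than $C$ insertions at $b$ is at most $\Pr\{\mathrm{Poisson}(2C)<C\}$. By (F2), it follows w.o.p. that a content not requested during a period that ends by time $\zeta$ has no copy at the end of that period.

Choose an integer $\ell$ with $(1-e^{-T})^\ell\le\varepsilon/8$. Call a content *good for $k$* if both of the following hold:

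- at least one of the periods $k-\ell,\dots,k-1$ contains no request for it (periods with negative index contain none);
- its requests during periods $k-\ell,\dots,k$ have their targets in distinct groups.

The groups of the targets are independent and uniform. So the second condition fails with probability at most $(\ell+1)^2T^2/(2d)$, which is at most $\varepsilon/8$ for large $d$. Goodness depends only on the content's own requests. Hence w.o.p. all but $\varepsilon F/2$ contents are good for $k$.

Suppose that $\zeta\ge kT$. During period $k$, every copy of a good content was inserted after that content's request-free period. These copies lie in distinct groups. Good contents are therefore spread throughout period $k$, and $\zeta\ge(k+1)T$. Induction on $k$ completes the proof. ∎

## Appendix D. Proof of Proposition V.1

*Proof.* A content with $K$ copies never misses, so no content ever has more than $K$. The total number $N$ of copies never decreases, and it increases at each insertion into a cache that is not full. Moreover, $M=0$ exactly when $N=KF$.

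Let $\varepsilon=1-1/\rho$, $\Lambda=(B/\varepsilon)^s$ and $L=p^{-1}\ln(2BC)$. We show that, from any reachable state with $N<KF$, $N$ increases within time $L+2$ with probability at least a constant times $e^{-B\Lambda L}=(2BC)^{-B\Lambda/p}$. This suffices, because at most $BC$ increases are needed.

Restart the clock at such a state. Some cache $b_0$ stores a set $\mathcal A$ of at most $KF/B\le(1-\varepsilon)C$ contents. Until $N$ increases, neither $\mathcal A$ nor the set of full caches changes.

Call a state *favourable* if some content $g\notin\mathcal A$ has fewer than $K$ copies. Such a $g$ is absent from at least $d$ caches, including $b_0$. So some class $I\ni b_0$ is disjoint from $x_g$. With probability at least $p'=p(1-e^{-1})$, the next request for $g$ arrives within unit time and has type $(I,b_0)$. In that case $N$ increases.

Every full cache stores at least $\varepsilon C$ contents outside $\mathcal A$, and one of them has rate at most $\Lambda$. *Mark* one such content for each full cache. With probability at least $e^{-B\Lambda L}$, no marked content is requested during $(0,L]$. Condition on this event, which does not affect the requests for the other contents.

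Any content is absent from at least $d-1$ caches. Together with any one cache that stores it, $d-1$ of these form a class. By (F1), each copy of an unmarked content is therefore touched at rate at least $p$ while it is present. With probability at least $1-BCe^{-pL}=1/2$, no such copy stays present and untouched throughout $(0,L]$. Assume this too.

If $N$ has increased by time $L$, or the state at time $L$ is favourable, we are done. Otherwise no marked content has been evicted. Every full cache then holds an untouched copy, so its last copy is untouched and belongs to a marked content.

Some content still has fewer than $K$ copies. It belongs to $\mathcal A$, and so is unmarked. With probability at least $p'e^{-B\Lambda}$, an insertion therefore occurs by time $L+1$, before any marked content is requested. The first such insertion either increases $N$ or evicts a marked content. In the second case the state becomes favourable, and $N$ increases within one more unit of time with probability at least $p'$. ∎

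## Appendix E. Proof of Proposition V.2

*Proof.* The four BSs form a cycle, and the classes are its four edges. Rescale time so that each class requests a given content at rate 1. A common characteristic time $T$ then becomes $u=T/4$. Put $g_k=k/(e^{ku}-1)$ for $k=1,2$.

By symmetry the chain reduces to five states: no copy ($0$), one copy ($1$), two adjacent copies ($a$), two opposite copies ($o$), and three copies ($3$). The state with four copies is never entered. The transition rates are as follows.

| From | Transitions |
|---|---|
| $0$ | to $1$ at rate $4q$ |
| $1$ | to $0$ at rate $g_2$; to $a$ at rate $q$; to $o$ at rate $q$ |
| $a$ | to $1$ at rate $2g_1$; to $3$ at rate $q$ |
| $o$ | to $1$ at rate $2g_2$ |
| $3$ | to $a$ at rate $2g_1$; to $o$ at rate $1/u$ |

The balance equations are solved by the weights
$$w_3=u,\qquad w_a=\frac{1+2g_1u}{q},\qquad w_1=\frac{1+2g_1w_a}{q},$$
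$$w_o=\frac{1+qw_1}{2g_2},\qquad w_0=\frac{g_2w_1}{4q}.$$
The mean number of copies is therefore
$$n(u)=2+\frac{w_3-w_1-2w_0}{w_0+w_1+w_a+w_o+w_3}.$$

As $u\to0$, the weight $w_0$ dominates and $n(u)\to0$. As $u\to\infty$, we have $w_1,w_a\to1/q$, $w_0\to0$ and $w_o\sim e^{2u}/2$. Hence $n(u)\to2$, with $n(u)>2$ for all large $u$.

The occupancy constraint at each cache is $Fn(u)/4+\eta Cqu=C$, that is,
$$\frac{n(u)}{2\rho}+\eta q u=1. \tag{6}$$

Choose $u_1$ with $n(u_1)>2$, and let $1<\rho<n(u_1)/2$. Then choose $u_2>u_1$ with $n(u_2)<2\rho$. For small $\eta>0$, the left side of (6) is below 1 near $u=0$, above 1 at $u_1$, below 1 at $u_2$, and above 1 for large $u$. By continuity, (6) has at least three solutions. ∎
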